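# First-Visit Times of the Exponential Moving Average: Sharp Asymptotics and the Arithmetic of the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner watches independent binary outcomes and estimates the probability $p$ of a 1 by an exponential moving average (EMA) with rate $\beta$. Madani (2024) placed the expected time for the estimate to first come within $\beta$ of $p$ between $\Omega(\beta^{-1})$ and $O(\beta^{-2})$, and asked for the gap to be tightened. We determine this time up to an additive $O(1/\beta)$, for all values of the parameters. Our main result treats every narrower band, down to exponentially small widths. The estimate can jump over such a band, so drift and level-crossing arguments no longer apply. We find the order of the expected first-visit time for every $p\in(0,1)$, with exact constants for almost every $p$ and, for widths much larger than $\beta^2$, for rational $p$. The answer depends on the arithmetic of the target. At an extra cost of $O(1/\beta)$ updates, the band can be narrowed to $\beta^{3/2}$ for almost every $p$, but only to $\beta^{5/4}$ for rational $p$. We also find the order of the time until all $k$ items of a multiclass stream are within $\beta$ of their targets at once.

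## 1 Introduction

A predictor in a changing world has to forget, and a moving average is among the simplest ways of doing so. After a change, its estimate drifts toward the new probability and then fluctuates around it. The learning rate $\beta$ controls both phases. A basic question is how long the predictor needs to first reach a given accuracy.

Madani [1] raised this question while developing sparse moving averages for open-ended prediction. Theorem 1 of that paper bounds the expected first-visit time to the band $p\pm\beta$ by $O(\beta^{-2})$ from above and $\Omega(\beta^{-1})$ from below. The accompanying discussion suggests that the truth might be $\Theta(\beta^{-1})$.

That band is special. An update moves the estimate by at most $\beta$, so visiting the band is the same as crossing a level. Existing tools then apply: the multiplicative drift argument [2] gives $O(\beta^{-1}\ln\beta^{-1})$, and there is an exact identity for level crossings of autoregressive sequences [3]. Neither tool bounds the time to reach a narrower band $p\pm\varepsilon$ from above. Our results cover both situations.

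- **(The band $p\pm\beta$)** Theorem 1 gives the expected time for all parameters, up to an additive $O(1/\beta)$. For a fixed target and a fixed start different from it, the order is $\beta^{-1}\ln\beta^{-1}$.
- **(Narrower bands: the main result)** Theorem 2 splits the expected time into an explicit travel time and a search time, for $e^{-p(1-p)/(8\beta)}\le\varepsilon\le\beta$. For almost every $p$, the search time is $\sqrt{\pi\beta p(1-p)}/(2\varepsilon)$. For rational $p$ and $\varepsilon\gg\beta^2$, it is an explicit multiple of $\beta^{-1/6}\varepsilon^{-2/3}$. One formula gives its order for every $p$.
- **(Several items)** Theorem 3 shows that a simultaneous visit by $k$ items takes time of order $\beta^{-1}\ln\beta^{-1}$ for $k\le3$, and $\beta^{-(k-1)/2}$ for $k\ge4$.

Section 2 fixes the setting. Sections 3 to 5 present the three results, and Section 6 discusses earlier work. The proofs are in the appendices.

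## 2 Preliminaries: Problem Setting and Notation

We use the stationary binary setting of [1]. The observations $o^{(1)},o^{(2)},\dots\in\{0,1\}$ are independent, and each is 1 with probability $p$. From $\hat p^{(0)}=x\in[0,1]$, EMA updates by
$$\hat p^{(t)}=(1-\beta)\hat p^{(t-1)}+\beta o^{(t)}.$$
The **first-visit time** is $\tau_\varepsilon:=\min\{t\ge0:|\hat p^{(t)}-p|\le\varepsilon\}$.

| Symbol | Meaning |
|---|---|
| $\lambda,\ \ell$ | $1-\beta$ and $-\ln\lambda$ |
| $\sigma^2,\ s^2$ | $p(1-p)$ and $\sigma^2/(1-\lambda^2)$ |
| $Y_t,\ y$ | the scaled error $(\hat p^{(t)}-p)/\beta$, and $Y_0$ |
| $\delta$ | the scaled half-width $\varepsilon/\beta$ |
| $T,\ N$ | the time scales $\lfloor\beta^{-3/4}\rfloor$ and $(\delta/\beta)^{2/3}$ |
| $\Vert u\Vert$ | the distance from $u$ to the nearest integer |
| $g_v$ | the centered normal density with variance $v$ |

Let $\xi_0,\xi_1,\dots$ be independent copies of $o^{(1)}-p$. For each $t$, the error $Y_t$ has the law of $\lambda^ty+W_t$, where
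$$W_t:=\sum_{0\le j<t}\lambda^j\xi_j,\qquad v_t:=\operatorname{Var}W_t=s^2(1-\lambda^{2t}).$$
The law of $W_\infty$ is stationary.

The letters $c,C$ denote positive constants that may change from line to line. In Theorem 1 and its proof, all constants are absolute. Elsewhere, $\beta$ is sufficiently small, and constants may depend on the target, the start and any fixed test function, but not on $\beta,\varepsilon,t$. With this convention, $v_t=\Theta(\min(t,1/\beta))$. We often use that $\lambda^j\ge1/4$ for $j\le1/\beta$ and $\beta\le1/2$.

## 3 The Band $p\pm\beta$

The expected error contracts by a factor $\lambda$ per update. Contraction governs the walk until the error is comparable to either the step size $\beta$ or the stationary spread $\sigma\sqrt\beta$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\beta\in(0,1]$ and $p,x\in[0,1]$,*
$$\left|\,\mathbb E\tau_\beta-\frac1\beta\ln\Big(1+\frac{|x-p|}{\beta+\sigma\sqrt\beta}\Big)\right|\le\frac C\beta .$$

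The proof is in Appendix A. The worst case over $p$ and $x$ is $\beta^{-1}\ln\beta^{-1}+O(\beta^{-1})$, so a linear upper bound is false. The experiments that suggested one in [1] start at $x=0$ and hold $p/\beta$ fixed. In that regime the logarithm above is bounded.

## 4 Narrower Bands

Fix $p\in(0,1)$ and $x\ne p$. Let $\beta\to0$, with $\varepsilon=\varepsilon(\beta)$ satisfying
$$e^{-\sigma^2/(8\beta)}\le\varepsilon\le\beta. \tag{1}$$
With $\gamma$ denoting Euler's constant, define
$$L:=\frac1{2\beta}\Big(\ln\frac{4(x-p)^2}{\beta\sigma^2}+\gamma\Big),\qquad \Lambda:=\frac{\sigma\sqrt{\pi\beta}}{\varepsilon}.$$
Here $L$ is the travel time, and $2/\Lambda$ is asymptotically the stationary probability of the band.

### 4.1 From First Visits to Early Returns

If visits come in large clusters, then clusters are rare and the first one is late. The next lemma makes this precise.

A **test function** is a smooth, compactly supported $F\ge0$ with $I:=\int F>0$, held fixed as $\beta\to0$. Put $f:=F(\cdot/\delta)$ and
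$$G_F(z):=\sum_{0\le t<T}\mathbb E f(\lambda^t\delta z+W_t),\qquad |z|\le1 .$$
This is a weighted count of early visits by a walk that starts in the band.

**Lemma 1** (reduction to early returns). *Under (1), for every test function $F$,*
$$\mathbb E\tau_\varepsilon\ge L+(1+o(1))\frac{\Lambda}{I}\inf_{|z|\le1}G_F(z)+o(\Lambda+\beta^{-1}).$$
*If $F$ vanishes outside $[-1,1]$, the reverse inequality holds with $\sup$ in place of $\inf$.*

Appendix B proves this using a normal approximation that holds at scales far below one step.

### 4.2 Early Returns and Fractions Near the Target

Write
$$W_t=(S_t-tp)-A_t,\qquad S_t:=\sum_{j<t}(\xi_j+p),\qquad A_t:=\sum_{j<t}(1-\lambda^j)\xi_j. \tag{2}$$
The count $S_t$ is an integer, and the correction $A_t$ has size about $\beta t^{3/2}$. This correction reaches $\delta$ at time $N$. Until then, returns to the band mostly require $tp$ to be near an integer. The relevant measure of how often this happens is
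$$R:=\Psi(N,\delta),\qquad \Psi(n,r):=\sup_{a\in\mathbb Z,\ b\in\mathbb N}\ \frac1b\min\Big(n,\frac r{|p-a/b|}\Big)^{1/2},$$
where $b\ge1$ and $r/0:=\infty$. Always $R\le\sqrt N$. Let
$$V(r):=\sum_{1\le t<T}\mathbb P(|W_t|\le r),\qquad \rho_t:=\delta+\beta t^{3/2}.$$

**Lemma 2** (counting early returns).

1. *For $\beta\le\delta\le1$ and $1\le t<T$,*
$$\mathbb P(|W_t|\le2\delta)\le\frac C{\sqrt t}\Big(\delta+\frac\delta{\rho_t}e^{-c\|tp\|^2/\rho_t^2}\Big).$$
2. *For $\beta\le\delta\le1$, we have $V(2\delta)\le C(R+\delta\sqrt T)$.*
3. *For $0<\delta\le1$, we have $1+V(\delta)\ge cR$.*

The proof is in Appendix C.

### 4.3 The Expected First-Visit Time

Let $\mu(p)$ be the infimum of those $m$ for which $\inf_{a,b}b^m|p-a/b|>0$. For irrational $p$ this is the usual irrationality exponent, and for rational $p$ our convention gives $\mu(p)=\infty$. Almost every $p$ has $\mu(p)=2$. By Roth's theorem, so does every algebraic irrational.

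**Theorem 2.** *Fix $p\in(0,1)$ and $x\in[0,1]\setminus\{p\}$. Let $\beta\to0$ with $\varepsilon$ satisfying (1).*

1. *(Every target)*
$$\mathbb E\tau_\varepsilon=L+\Theta\big((1+R)\Lambda\big)+o(1/\beta).$$
2. *(Typical targets) If $\mu(p)<5$, then*
$$\mathbb E\tau_\varepsilon=L+(1+o(1))\frac{\sigma\sqrt{\pi\beta}}{2\varepsilon}+o(1/\beta).$$
3. *(Rational targets) If $p=a/b$ in lowest terms and $\varepsilon/\beta^2\to\infty$, then*
$$\mathbb E\tau_\varepsilon=L+\frac{C_*+o(1)}{b\,\sigma^{1/3}\beta^{1/6}\varepsilon^{2/3}}+o(1/\beta),\qquad C_*:=\frac{2\sqrt3\,\Gamma(4/3)^2}{6^{1/3}\,\Gamma(5/6)}\approx1.347 .$$

Appendix D derives the theorem from the two lemmas. Since $R\le\sqrt N$, part 1 gives $\mathbb E\tau_\varepsilon=L+o(1/\beta)$ for every target whenever $\beta^{5/4}\ll\varepsilon\le\beta$. This includes the original band.

### 4.4 How Narrow Can the Band Be?

**Corollary 1** (critical width). *For $p,x$ as in Theorem 2, the supremum of the $\kappa\ge1$ with $\mathbb E\tau_{\beta^\kappa}=O(\beta^{-1}\ln\beta^{-1})$ is*
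$$\min\Big(\frac32,\ \frac{5\mu(p)+2}{4\mu(p)-2}\Big),$$
*which is read as $5/4$ when $\mu(p)=\infty$.*

The critical exponent is thus $3/2$ for $\mu(p)\le5$, and decreases to $5/4$ as $\mu(p)$ grows. These results concern first visits only. The typical stationary error remains of order $\sqrt\beta$.

## 5 Several Items

Sparse EMA keeps one estimate per item. Each update multiplies all estimates by $\lambda$ and adds $\beta$ to that of the observed item. Let $\tau^{\rm all}$ be the first time at which every estimate is within $\beta$ of its target.

**Theorem 3.** *Let items be drawn independently from a fixed distribution $\mathcal P$ with support size $k\ge2$. Fix nonnegative initial estimates for these items that sum to at most 1 and do not all equal their targets. As $\beta\to0$,*
$$\mathbb E\tau^{\rm all}=\begin{cases}\Theta(\beta^{-1}\ln\beta^{-1}),&k=2,3,\\ \Theta(\beta^{-(k-1)/2}),&k\ge4.\end{cases}$$

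The proof is in Appendix E. In particular, the bound $O(\beta^{-2})$ extends from one item to all items exactly when $k\le5$.

## 6 Related Work

The problem comes from Madani [1], as do the observations that steps are at most $\beta$ and that the expected error contracts. Combined with the multiplicative drift argument of Doerr, Johannsen and Winzen [2], these facts already give $\mathbb E\tau_\beta\le\beta^{-1}(1+\ln\beta^{-1})$.

The sharpest earlier tool we know is due to Novikov and Kordzakhia [3, Theorem 3], following Novikov [4]. It expresses the mean level-crossing time of an autoregressive sequence as an integral involving the overshoot. The case $\varepsilon=\beta$ of Theorem 2 can also be extracted from that identity, and we do not regard that case as the main contribution. To our knowledge, the results for narrower bands and for several items are new.

Normal approximations are available for discounted sums [5] and for constant-rate stochastic approximation [6]. The Wasserstein error in [6] is of order $\beta$ in our units, up to logarithms, so it does not resolve narrower bands. The stationary law of EMA is a biased Bernoulli convolution, and studying its Fourier transform through $\|\lambda^ju\|$ goes back to Erdős [7]. Diophantine conditions also appear in local limit theorems [8] and in hitting times of skew products [9].

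The principle behind Lemma 1 is Aldous's Poisson clumping heuristic [10], and its proof starts from the classical fundamental-matrix identity [11]. The exponents in the rational case reflect the fact that Brownian area, sampled at inverse local time, is stable of index $1/3$ (see [12]). The constant $C_*$ uses the equilibrium density of an interval found by Pólya and Szegő [13].

## 7 Summary and Future Directions

We closed the gap in the first-visit theorem of [1] and extended it to exponentially narrow bands. The cost of extra accuracy depends on how well fractions approximate the target.

Some cases remain open. We obtain the order of the search time, but not its constant, for irrational targets with $\mu(p)\ge5$ and for rational targets with $\varepsilon=O(\beta^2)$. Theorem 3 also gives orders only. We do not treat widths below the range (1), or decaying learning rates.

## Appendix A. Proof for the Band $p\pm\beta$

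*Proof of Theorem 1.* Write $\tau=\tau_\beta$. Exchanging 0 and 1 if needed, assume $y\ge0$. If $y\le1$, then $\tau=0$ and the logarithm is at most $\ln2$. So let $y>1$.

Steps of $Y$ have size at most 1. Hence $\tau$ is the first time that $Y_t\le1$, and $Y_\tau>0$. It follows that
$$\mathbb E[Y_{t+1};\tau>t+1]\le\mathbb E[Y_{t+1};\tau>t]=\lambda\,\mathbb E[Y_t;\tau>t],$$
and therefore
$$\mathbb P(\tau>t)\le\mathbb E[Y_t;\tau>t]\le\lambda^ty. \tag{3}$$
In particular, $\mathbb E\tau<\infty$.

Let $t_0$ be the least integer $t\ge0$ with $\lambda^ty\le1+s$. We have $\sigma/\sqrt{2\beta}\le s\le\sigma/\sqrt\beta$, $|\ell^{-1}-\beta^{-1}|\le1$ and $y\le1/\beta$. So $t_0$ is within $O(1/\beta)$ of the expression in the theorem.

*(Lower bound)* The martingale $\lambda^{-t}Y_t$ has mean $y$ and variance at most $\lambda^{-2t}s^2$. For $t<t_0$, Kolmogorov's inequality gives
$$\mathbb P(\tau\le t)\le\frac{s^2}{(\lambda^ty-1)^2}\le\lambda^{2(t_0-1-t)}.$$
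Summing over $t<t_0$ yields $\mathbb E\tau\ge t_0-1/\beta$.

*(Upper bound)* Let $m=\lceil3/\beta\rceil$. We claim that from any state in $(1,1+s]$, the band is reached within $m$ steps with probability at least $1/64$. For $s\le2$, this follows from (3).

For $s>2$, we have $v_m\ge s^2/2>1$ and $\mathbb EW_m^4\le3v_m^2+v_m\le4v_m^2$. Hölder's inequality gives $\mathbb E|W_m|\ge\sqrt{v_m}/2$, so the negative part of $W_m$ has mean at least $\sqrt{v_m}/4$. By the Paley–Zygmund inequality, $\mathbb P(W_m\le-\sqrt{v_m}/8)\ge1/64$. Since $\lambda^m(1+s)\le\frac32e^{-3}s\le\sqrt{v_m}/8$, the claim follows.

Splitting on whether $Y_t>1+s$ and using (3), we get
$$\mathbb P(\tau>t+m)\le\frac{\lambda^ty}{1+s}+\frac{63}{64}\mathbb P(\tau>t).$$
Thus $\Sigma:=\sum_{t\ge t_0}\mathbb P(\tau>t)$ satisfies $\Sigma-m\le\beta^{-1}+\frac{63}{64}\Sigma$. Hence $\mathbb E\tau\le t_0+64(m+\beta^{-1})$. ∎

## Appendix B. Normal Approximation and the Reduction to Early Returns

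Let $\Phi_t(u):=\mathbb Ee^{2\pi iuW_t}$ and $D_t(u):=\sum_{j<t}\|\lambda^ju\|^2$. From $|\mathbb Ee^{2\pi iu\xi_0}|^2=1-4\sigma^2\sin^2(\pi u)$ we obtain
$$|\Phi_t(u)|\le e^{-8\sigma^2D_t(u)}. \tag{4}$$

### B.1 Distances to the Integers

**Lemma 3.**

1. *If $q\in\{1,2,3\}$, $2q\le n\le1/\beta$ and $\beta^q|u|\le1/2$, then $D_n(u)\ge cn\min(1,(n\beta)^{2q}u^2)$.*
2. *For fixed $c>0$ and $1\le n\le1/\beta$, the integral of $e^{-cD_n}$ over any unit interval is $O(n^{-1/2})$.*
3. *If $|u|\ge1/2$, then $D_\infty(u)\ge1/(32\beta)$.*

*Proof.* (Part 1) Let $m\ge1$ be the largest integer with $m\le n/(2q)$ and $(m\beta)^q|u|\le1/2$. Since $2m$ violates one of these conditions,
$$(m\beta)^q|u|\ge c\min(1,(n\beta)^q|u|).$$
For $0\le j<n/2$, consider
$$\sum_{i=0}^q(-1)^i\binom qi\lambda^{j+im}u=\lambda^j(1-\lambda^m)^qu.$$
Its absolute value lies between $c(m\beta)^q|u|$ and $1/2$, and so equals its distance to the integers. Hence $\max_i\|\lambda^{j+im}u\|\ge c(m\beta)^q|u|$. Square and sum over $j$. Every index $j+im$ is below $n$ and occurs at most $q+1$ times.

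(Part 2) By convexity, $e^{-cD_n(u)}\le n^{-1}\sum_{j<n}e^{-cn\|\lambda^ju\|^2}$. Each exponential on the right has integral $O(n^{-1/2})$, because $1/4\le\lambda^j\le1$.

(Part 3) At least $\lfloor(\ln2)/\ell\rfloor\ge1/(2\beta)$ indices $j$ have $\lambda^j|u|\in[1/4,1/2]$. ∎

### B.2 Normal Approximation Below the Step Size

**Lemma 4.** *For a test function $F$, uniformly in $z\in\mathbb R$,*
$$\mathbb Ef(z+W_t)=\delta I\,g_{v_t}(z)+O(\delta/v_t).$$
*This holds when $t\ge T$ and $\beta^2\le\delta\le1$. It also holds when $t=\infty$ and $e^{-\sigma^2/(8\beta)}\le\delta\le1$.*

*Proof.* Since $|g_v'|\le C/v$, the formula holds with a normal variable of variance $v_t$ in place of $W_t$. By Fourier inversion, the error from this replacement is at most
$$\int\delta\,|\hat F(\delta u)|\,\big|\Phi_t(u)-e^{-2\pi^2v_tu^2}\big|\,du .$$

For $|u|\le1/2$, write both characteristic functions as products over $j$. Their $j$th factors have modulus at most $e^{-8\sigma^2\lambda^{2j}u^2}$ and differ by $O(\lambda^{3j}|u|^3)$. Telescoping bounds the difference of the products by $Cv_t|u|^3e^{-8v_tu^2}$. This range therefore contributes $O(\delta/v_t)$, as does the normal term on $|u|>1/2$. It remains to bound the contribution of $\Phi_t$ on $|u|>1/2$.

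In the second case of the lemma, (4) and Lemma 3(3) bound this contribution by $Ce^{-\sigma^2/(4\beta)}=O(\delta\beta)$, as required.

In the first case, consider $1/2<|u|\le\beta^{-3}/2$. Take the least $q\ge1$ with $\beta^q|u|\le1/2$. Then $q\le3$ and $|u|\ge\beta^{1-q}/2$, so $(T\beta)^q|u|\ge c\beta^{1/4}$. Lemma 3(1) gives $D_t(u)\ge D_T(u)\ge c\beta^{-1/4}$, and this range contributes $O(e^{-c\beta^{-1/4}})$.

For larger $|u|$, we have $\delta|u|\ge1/(2\beta)$. The rapid decay of $\hat F$ then gives a contribution $O(\beta^3)$. Both bounds are $O(\delta/v_t)$. ∎

### B.3 Proof of Lemma 1

Write $\tau=\tau_\varepsilon$ and $\bar f:=\mathbb Ef(W_\infty)$. Lemma 4 gives
$$\bar f=\delta I\,g_{s^2}(0)\,(1+O(\sqrt\beta))=(I/\Lambda)(1+O(\sqrt\beta)). \tag{5}$$
On the state space $[-p/\beta,(1-p)/\beta]$, define
$$h(w):=\sum_{t\ge0}\big(\mathbb Ef(\lambda^tw+W_t)-\bar f\big).$$
Two walks driven by the same observations differ by at most $\lambda^t/\beta$ at time $t$. Starting one of them from the stationary law shows that the $t$th term is $O(\lambda^t/\varepsilon)$. So $h$ is bounded, and $h(Y_t)+\sum_{j<t}(f(Y_j)-\bar f)$ is a martingale.

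Stop this martingale at $\min(\tau,n)$. Choosing $F$ to vanish outside $[-1,1]$ shows that $\mathbb E\tau<\infty$. Letting $n\to\infty$ then gives, for every test function,
$$\bar f\,\mathbb E\tau=\mathbb Eh(Y_\tau)-h(y)+\mathbb E\sum_{t<\tau}f(Y_t). \tag{6}$$
The last term is nonnegative, and is zero if $F$ vanishes outside $[-1,1]$.

Let $T_1:=\lceil2\beta^{-1}\ln(1/\varepsilon)\rceil$. The terms of $h$ with $t\ge T_1$ total $O(\delta)$. Since $|y|=\Theta(1/\beta)$, the walk from $y$ cannot reach the support of $f$ before time $T$. Hence, for $|z|\le1$,
$$h(\delta z)-h(y)=G_F(z)+B(z)+O(\delta),$$
where
$$B(z):=\sum_{T\le t<T_1}\big(\mathbb Ef(\lambda^t\delta z+W_t)-\mathbb Ef(\lambda^ty+W_t)\big).$$
Also $\delta/\bar f=O(\beta^{-1/2})$. By (5) and (6), it suffices to prove that, uniformly in $z$,
$$B(z)/\bar f=L+o(\Lambda+\beta^{-1}). \tag{7}$$

*(Case $\delta<\beta^2$)* We can bound $f$ by $F_1(\cdot/\beta^2)$ for a fixed test function $F_1$. By (1), $T_1=O(\beta^{-2})$. Lemma 4 at scale $\beta^2$ gives
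$$|B(z)|\le C\beta^2\sum_{T\le t<T_1}v_t^{-1/2}=O(\sqrt\beta).$$
So $B(z)/\bar f=o(\Lambda)$. In this case $L=o(\Lambda)$ as well, which proves (7).

*(Case $\delta\ge\beta^2$)* Now $\sum_{T\le t<T_1}1/v_t=O(\ln\beta^{-1})$. Also $g_{v_t}(\lambda^t\delta z)=g_{v_t}(0)+O(1/v_t)$. With $\zeta:=|y|/s$, Lemma 4 gives
$$\frac{B(z)}{\delta I\,g_{s^2}(0)}=\sum_{T\le t<T_1}H(\ell t)+O(\beta^{-1/2}\ln\beta^{-1}),\qquad H(r):=\frac{1-\exp\!\big(-\frac{\zeta^2}{2(e^{2r}-1)}\big)}{\sqrt{1-e^{-2r}}}.$$
The function $H$ is decreasing. It is $O(r^{-1/2})$ for $r\le1$ and $O(\zeta^2e^{-2r})$ for $r\ge1$. Since $\ell T=\Theta(\beta^{1/4})$ and $\zeta^2e^{-2\ell T_1}=O(\beta^3)$, the sum equals $\ell^{-1}\int_0^\infty H+o(1/\beta)$.

Substitute $w=(e^{2r}-1)^{-1/2}$. As $\zeta\to\infty$, dominated convergence gives
$$\begin{aligned}\int_0^\infty H&=\int_0^\infty\frac{1-e^{-\zeta^2w^2/2}}{w\sqrt{1+w^2}}\,dw\\&=\int_0^1\frac{1-e^{-\zeta^2w^2/2}}w\,dw+\int_0^\infty\Big(\frac1{\sqrt{1+w^2}}-\mathbf 1_{w<1}\Big)\frac{dw}w+o(1)\\&=\tfrac12\big(\ln(\zeta^2/2)+\gamma\big)+\ln2+o(1).\end{aligned}$$
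Finally, $\zeta^2=(2-\beta)(x-p)^2/(\beta\sigma^2)$ and $\ell^{-1}=\beta^{-1}+O(1)$. The sum is therefore $L+o(1/\beta)$. The relative error in (5) costs only $O(L\sqrt\beta)=o(1/\beta)$, and (7) follows. ∎

## Appendix C. Counting Early Returns

We use two facts about (2). Both rest on $0\le1-\lambda^j\le\beta j$. First, Hoeffding's inequality shows that any sub-sum $A'$ of $A_t$ satisfies
$$\mathbb P(|A'|\ge w)\le2e^{-2w^2/(\beta^2t^3)}. \tag{8}$$
Second, given $S_t$, the $\xi_j$ with $j<t$ are exchangeable and have nonpositive covariances. Hence
$$|\mathbb E[W_t\mid S_t]|\le|S_t-tp|,\qquad\operatorname{Var}(W_t\mid S_t)=\operatorname{Var}(A_t\mid S_t)\le\beta^2t^3/12. \tag{9}$$

**Lemma 5** (times at which $tp$ is nearly an integer). *For all $n,r>0$,*
$$\sum_{1\le t\le n,\ \|tp\|\le r}t^{-1/2}\le24r\sqrt n+2\Psi(n,r).$$

*Proof.* Call an integer $t\ge1$ admissible if $\|tp\|\le r$. The parallelogram $K_m:=\{(t,a):0\le t\le m,\ |tp-a|\le r\}$ has area $2mr$ and contains the origin. Let $m_1\le\infty$ be the least positive integer for which its integer points are not collinear.

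For $m\ge m_1$, the convex hull of these points has area between $1/2$ and $2mr$. By Pick's theorem, their number is at most twice this area plus 2, and so at most $12mr$. The $j$th admissible $t\ge m_1$ is therefore at least $j/(12r)$. Such $t\le n$ contribute at most $\sum_{j\le12nr}(12r/j)^{1/2}\le24r\sqrt n$.

The admissible $t<m_1$ come from a single line through the origin, with slope $a/b$ in lowest terms. They are multiples of $b$ and satisfy $t|p-a/b|\le r$. Their contribution is at most $2b^{-1}\min(n,r/|p-a/b|)^{1/2}$. ∎

*Proof of Lemma 2.* **(Part 1)** Let $Q(Z):=\sup_z\mathbb P(|Z-z|\le2\delta)$. Esseen's concentration inequality [14, Ch. III] states that
$$Q(Z)\le C\delta\int_{|u|\le1/(2\delta)}|\mathbb Ee^{2\pi iuZ}|\,du.$$
Apply it to $W_n$ with $2\le n\le T$, and split the bound (4) into two equal factors. On each unit interval, use Lemma 3(1) with $q=1$ for one factor and Lemma 3(2) for the other. This gives
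$$Q(W_n)\le\frac{C\delta}{\sqrt n}\sum_{0\le m\le1/(2\delta)}\big(e^{-cn}+e^{-c\beta^2n^3m^2}\big)\le\frac C{\sqrt n}\Big(\delta+\frac\delta{\rho_n}\Big). \tag{10}$$
The last step uses $\min(1,\delta/(\beta n^{3/2}))\le2\delta/\rho_n$. It also uses $e^{-cn}\le C\delta/\rho_n$, which holds because $\delta\ge\beta$. The final bound in (10) is trivial for $n=1$.

If $\|tp\|\le4\delta$, then (10) proves part 1. Otherwise, $|W_t|\le2\delta$ forces $|A_t|\ge\|tp\|/2$. For $t=1$ this is impossible, since $A_1=0$.

For $t\ge2$, split the indices into two consecutive blocks of sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. The part of $A_t$ from one of the blocks must have absolute value at least $\|tp\|/4$. By (8), for either block this has probability at most $2e^{-c\|tp\|^2/\rho_t^2}$.

Condition on that block. The other block contributes to $W_t$ an independent copy of some $W_n$ with $n=\Theta(t)$, multiplied by a factor in $[1/4,1]$. So the conditional probability of $|W_t|\le2\delta$ is at most $4Q(W_n)$. Multiplying the two bounds and adding over the two blocks proves part 1.

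**(Part 2)** The first term in part 1 sums to $O(\delta\sqrt T)$. For the second, divide the times $t<T$ into block 0, where $t\le N$, and blocks $i\ge1$, where $4^{i-1}N<t\le4^iN$. In block $i$ we have $\rho_t=\Theta(8^i\delta)$, and so
$$\frac\delta{\rho_t}e^{-c\|tp\|^2/\rho_t^2}\le C8^{-i}\sum_{m\ge1}e^{-c'(m-1)^2}\,\mathbf 1\{\|tp\|\le m8^i\delta\}.$$
By the definition of $\Psi$, we have $\Psi(4^iN,m8^i\delta)\le(m8^i)^{1/2}R$. Lemma 5 therefore bounds the contribution of block $i$ by
$$C\big(\delta\min(4^iN,T)^{1/2}+8^{-i/2}R\big).$$
A nonempty block has $i=0$ or $4^{i-1}N<T$. The sum over blocks is thus $O(\delta\sqrt T+R)$.

**(Part 3)** Choose $a,b$ attaining at least half the supremum that defines $R$. Let $n:=\frac12\min(N,\delta/|p-a/b|)$. Then $R\le2\sqrt{2n}/b$ and $n<T$. If $n<b$, then $R\le2\sqrt2$ and we are done.

Otherwise, consider $t=jb\le n$ with $j\ge1$. We have $|ja-tp|\le\delta/2\le1/2$, so Stirling's formula gives $\mathbb P(S_t=ja)\ge c/\sqrt t$. Given this event, (9) shows that $W_t$ has mean at most $\delta/2$ in absolute value and variance at most $\delta^2/96$. By Chebyshev's inequality, $\mathbb P(|W_t|\le\delta)\ge c/\sqrt t$. Summing over $j\le n/b$ gives $V(\delta)\ge c\sqrt n/b\ge cR$. ∎

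## Appendix D. Proofs for Narrower Bands

### D.1 Every Target (Theorem 2, Part 1)

For the lower bound, take $F=1$ on $[-2,2]$. Then $G_F\ge1+V(\delta)\ge c(1+R)$ by Lemma 2(3), and Lemma 1 applies.

For the upper bound, take $F\le1$ vanishing outside $[-1,1]$, so that $G_F\le1+V(2\delta)$. If $\delta\ge\beta$, use Lemma 2(2) together with
$$\Lambda\delta\sqrt T=O(\beta^{-7/8})=o(1/\beta). \tag{11}$$
If $\delta<\beta$, then $V(2\delta)\le V(2\beta)=O(1)$, by Lemma 2(2) at $\delta=\beta$. In both cases, Lemma 1 gives the bound. ∎

### D.2 Typical Targets (Theorem 2, Part 2)

Let $m>\mu(p)$, so $m>2$. Then $R\le C\sup_b\min(\sqrt N/b,\ \sqrt\delta\,b^{m/2-1})$. Bounding the minimum by the geometric mean with weights $1-2/m$ and $2/m$ gives
$$R\le C\delta^{\frac{m+1}{3m}}\beta^{-\frac{m-2}{3m}}=C\big(\delta/\sqrt\beta\big)^{\frac{m+1}{3m}}\beta^{\frac{5-m}{6m}}. \tag{12}$$

Choose $m<5$. Then $R=o(1+\delta/\sqrt\beta)$, and so $\Lambda R=o(\Lambda+\beta^{-1})$. For $\delta\ge\beta$, Lemma 2(2) and (11) give $\Lambda V(2\delta)=o(\Lambda+\beta^{-1})$. The same holds for $\delta<\beta$, because then $V(2\delta)\le V(2\beta)=o(1)$.

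For the upper bound, apply Lemma 1 with $F\le1$ vanishing outside $[-1,1]$. For the lower bound, apply it with $F=1$ on $[-1,1]$, so that $G_F\ge1$. In both cases $I$ can be taken arbitrarily close to 2. ∎

### D.3 Rational Targets (Theorem 2, Part 3)

Here $N\to\infty$, and $\Lambda\sqrt N=\sigma\sqrt\pi\,\beta^{-1/6}\varepsilon^{-2/3}$. If $\delta\ge\beta^{1/8}$, this quantity is $O(\beta^{-11/12})$ and the claim follows from part 1. So assume $\delta<\beta^{1/8}$.

Let $F$ vanish outside $[-1,1]$. We show that, uniformly in $|z|\le1$,
$$G_F(z)=\sqrt N\Big(K\int\frac{F(w)}{|w-z|^{2/3}}\,dw+o(1)\Big)+O(\delta\sqrt T),\qquad K:=\frac{\sqrt3\,\Gamma(4/3)}{6^{1/3}\pi b\,\sigma^{4/3}}. \tag{13}$$

Fix $M>1$. By Lemma 2(1), the times $t<N/M$ contribute $O(1+\sqrt{N/M})$. The times $t>MN$ contribute $O(\sqrt N/M+\delta\sqrt T)$. These constants do not depend on $M$.

It remains to treat $t=rN$ with $1/M\le r\le M$. For small $\beta$, all these times are below $T$.

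If $S_t\ne tp$, then $|S_t-tp|\ge1/b$, and $|W_t|\le2\delta$ forces $|A_t|\ge1/(2b)$. By (8), this has probability at most $2e^{-c/(M^3\delta^2)}$, which is smaller than every power of $\beta$.

The event $S_t=tp$ requires $b\mid t$, and then has probability $(1+o(1))(2\pi\sigma^2t)^{-1/2}$. Given this event, $\sum_{j<t}j\xi_j$ is the centered rank sum of a uniformly random subset of size $tp$. It has variance $\sigma^2t^2(t+1)/12$, and after standardization it converges to a normal law [15].

The weights $\beta j-(1-\lambda^j)$ lie in $[0,\beta^2j^2]$. As in (9), the difference $A_t-\beta\sum_{j<t}j\xi_j$ therefore has conditional mean zero and variance $O(\beta^4t^5)=o(\delta^2)$. Since $\beta^2N^3=\delta^2$, the conditional law of $A_t/\delta$ is asymptotically centered normal with variance $\sigma^2r^3/12$.

Also $\lambda^t\to1$, and $F$ is bounded and Lipschitz. So for $b\mid t$, uniformly in $r$ and $z$,
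$$\mathbb Ef(\lambda^t\delta z+W_t)=\frac1{\sqrt N}\Big(\int F(w)\,\frac{\sqrt3}{\pi\sigma^2r^2}\,e^{-6(w-z)^2/(\sigma^2r^3)}\,dw+o(1)\Big).$$
These terms form a Riemann sum in $r$ with mesh $b/N$. The integral over $w$ is $O(\min(r^{-1/2},r^{-2}))$, uniformly in $z$. We may thus let $\beta\to0$ and then $M\to\infty$. The formula $\int_0^\infty r^{-2}e^{-\alpha/r^3}dr=\Gamma(4/3)\alpha^{-1/3}$ now gives (13).

We next choose $F$ to make the integral in (13) nearly constant in $z$. The identity of Pólya and Szegő [13] states that
$$\int_{-1}^1\frac{(1-w^2)^{(\nu-1)/2}}{|w-z|^{\nu}}\,dw=\frac\pi{\cos(\pi\nu/2)}\qquad(0<\nu<1,\ |z|\le1).$$
For $\nu=2/3$, the right side is $2\pi$. Take test functions $F_n$, supported in $(-1,1)$, that increase to $(1-w^2)^{-1/6}$. Their integrals in (13) are continuous in $z$ and increase to $2\pi$. By Dini's theorem, the convergence is uniform on $[-1,1]$. Moreover,
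$$\int F_n\to I_*:=\sqrt\pi\,\Gamma(5/6)/\Gamma(4/3).$$

Apply both inequalities of Lemma 1 to $F_n$, using (11) and (13). Letting $\beta\to0$ and then $n\to\infty$ gives
$$\mathbb E\tau_\varepsilon=L+\big(2\pi K/I_*+o(1)\big)\Lambda\sqrt N+o(1/\beta).$$
Substituting $K$, $I_*$ and $\Lambda\sqrt N$ gives the stated constant. ∎

### D.4 The Critical Width (Corollary 1)

Put $\delta=\beta^\theta$ with $\theta=\kappa-1$. Then $\Lambda=\Theta(\beta^{-\theta-1/2})$, so Theorem 2(1) excludes $\theta>1/2$. For $\theta\le1/2$, the required bound holds exactly when $R=O(\beta^{\theta-1/2}\ln\beta^{-1})$.

Define $\chi(m):=((m+1)\theta-m+2)/(3m)$, with $\chi(\infty):=(\theta-1)/3$. For $m>1$,
$$\chi(m)\ge\theta-\tfrac12\iff\theta\le\frac{m+4}{4m-2}.$$
By (12), $R=O(\beta^{\chi(m)})$ for every $m>\mu(p)$. The same bound holds for $m=\infty$ and every $p$, because $R\le\sqrt N$.

Conversely, let $1<m<\mu(p)$. There are arbitrarily large $b$ with $|p-a/b|\le b^{-m}$ for some $a$. For each such $b$, choose $\beta$ so that $b^m=N/\delta=\beta^{-(\theta+2)/3}$. Along this sequence, $R\ge\sqrt N/b=\beta^{\chi(m)}$.

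Letting $m\to\mu(p)$ in both bounds proves the corollary. ∎

## Appendix E. Proof for Several Items

*Proof of Theorem 3.* Let $d=k-1$, and label the items so that item 1 starts away from its target. Theorem 1 for that item gives $\mathbb E\tau^{\rm all}=\Omega(\beta^{-1}\ln\beta^{-1})$.

Now let $Y_t,W_t,\xi_j\in\mathbb R^d$ refer to the first $d$ items. With $u_k:=0$,
$$|\mathbb Ee^{2\pi i\langle u,\xi_0\rangle}|^2=1-4\sum_{j<j'}\mathcal P(j)\mathcal P(j')\sin^2\big(\pi(u_j-u_{j'})\big).$$
Keeping only the terms with $j'=k$ gives $|\Phi_t(u)|\le\prod_{j\le d}e^{-cD_t(u_j)}$.

For a fixed test function $f$ on $\mathbb R^d$ and $t\ge1$, we claim that
$$\sup_z\mathbb Ef(z+W_t)\le C\min(t,1/\beta)^{-d/2},\qquad\bar f=\Theta(\beta^{d/2}). \tag{14}$$
The first bound follows from Fourier inversion, Lemma 3(2) on each unit cube, and the rapid decay of $\hat f$.

For the second, Lemma 3(3) makes the Fourier integral outside $[-\frac12,\frac12]^d$ exponentially small. Inside this cube, substitute $u=\sqrt\beta\,w$. Then $|\Phi_\infty|\le e^{-c|w|^2}$. By Taylor expansion, $\Phi_\infty$ tends pointwise to $e^{-\pi^2w^\top\Sigma w}$, where $\Sigma=\operatorname{Cov}(\xi_0)$ is positive definite. Dominated convergence proves the claim.

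Define $h$ as in Appendix B.3. The identity (6) holds, with the same proof, for the first visit to any fixed cube centered at 0. The terms of $h$ from $T_2:=\lceil3\beta^{-1}\ln\beta^{-1}\rceil$ onward total $O(\beta)$.

*(Upper bound)* The sum of all $k$ scaled errors has absolute value at most $\lambda^t/\beta$. This is below $1/k$ for $t\ge T_2$. From then on, a visit of $Y$ to $[-1/k,1/k]^d$ puts every item in its band.

Take $f$ supported in this cube. By (6) and (14), the expected time to reach it from any state is at most
$$C\beta^{-d/2}\Big(1+\sum_{1\le t<T_2}\min(t,1/\beta)^{-d/2}\Big).$$
This is $O(\beta^{-1}\ln\beta^{-1})$ for $d\le2$ and $O(\beta^{-d/2})$ for $d\ge3$. Adding $T_2$ changes neither order.

*(Lower bound for $d\ge3$)* Take $f=1$ on $[-1,1]^d$. The walk must visit this cube by time $\tau^{\rm all}$. From its initial state $y$, it needs at least $c/\beta$ steps to reach the support of $f$. So (14) gives
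$$\sum_{t<T_2}\mathbb Ef(\lambda^ty+W_t)=O(T_2\beta^{d/2})=o(1).$$
For a start $z$ in the cube, the term at $t=0$ is already 1. Hence $h(z)-h(y)\ge1-o(1)$, uniformly in $z$. By (6), $\mathbb E\tau^{\rm all}\ge(1-o(1))/\bar f=\Omega(\beta^{-d/2})$. ∎
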